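# Near-Optimal Query Complexity for Multi-Class and Real-Valued Omniprediction

Claude

*Autonomous unpublished manuscript*

## Abstract

An omnipredictor issues one forecast that, after post-processing, competes with the best hypothesis of a class $\mathcal H$ for every loss in a class $\mathcal L$. We determine how many hypotheses it must evaluate to issue that forecast. For $K$ outcomes and error $\varepsilon$, the answer is
$$\tilde\Theta\Big(\min\big\{\sqrt K\,\varepsilon^{-(1-2/K)},\ \varepsilon^{-2}\big\}\Big),$$
uniformly in $K$ and $\varepsilon$. Thus three outcomes require about $\varepsilon^{-1/3}$ evaluations, and four require about $\varepsilon^{-1/2}$. For outcomes in $[0,1]^d$ and losses that are Lipschitz in the outcome, the answer is $\tilde\Theta(\varepsilon^{-\max\{1,\,2d/(d+2)\}})$. In comparison, constructions based on multiaccuracy need $\Omega(\varepsilon^{-2})$ evaluations.

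All of our upper bounds come from one sampling algorithm, which is efficient for explicitly given losses. The savings are compatible with optimal learning: for Lipschitz losses, finite $\mathcal H$ and each fixed $K\ge3$, one learner is near-optimal in both samples and evaluations.

## 1 Introduction

Omniprediction, introduced by Gopalan, Kalai, Reingold, Sharan and Wieder [GKR+22], lets one trained model serve many decision makers. The model forecasts a distribution $p(x)$ over outcomes. A user with loss $\ell$ takes the action $k_\ell(p(x))$ that would be optimal if the forecast were correct.

**Definition.** A possibly randomized predictor $p$ is an $(\mathcal L,\mathcal H,\varepsilon)$-*omnipredictor* if, for all $\ell\in\mathcal L$ and $h\in\mathcal H$,
$$\mathbf E[\ell(k_\ell(p(x)),y)]\le \mathbf E[\ell(h(x),y)]+\varepsilon .$$

The central quantitative question is how much more this costs than minimizing one loss. The statistical cost is now well understood. Okoroafor, Kleinberg and Kim [OKK25] showed that it is essentially zero for binary outcomes. Rivkin, Okoroafor and Kim [ROK26] found the sample complexity for Lipschitz losses with $K\ge3$ outcomes.

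A second cost is paid every time the model is used. A user who minimized their own loss would evaluate one hypothesis per input, whereas an omnipredictor combines many. The boosting constructions add one hypothesis per step and stop after $O(\varepsilon^{-2}\log K)$ steps (see [GHK+23, DLLT23]). To our knowledge, this is the best published general bound for $K\ge3$.

The same count appears in [OKK25]. Their online algorithm holds a distribution over hypotheses and draws $\tilde O(\varepsilon^{-2})$ of them before each forecast, in order to estimate their mean. Those authors also call for a complexity theory of omnipredictors that covers resources other than samples.

These constructions enforce multiaccuracy, for which $\varepsilon^{-2}$ evaluations are unavoidable (Remark 5.3). Omniprediction asks for less. *How many hypotheses must an omnipredictor evaluate on each input? How does the answer depend on the outcome space? Does a cheaper predictor need more data?*

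**Our Contributions.** We answer the first two questions up to logarithmic factors. We answer the third for finite loss classes and for Lipschitz losses.

- **Multi-Class Outcomes.** We prove matching upper and lower bounds for all $K$ and $\varepsilon$. For each fixed $K$, fewer than $1/\varepsilon$ evaluations suffice when $\varepsilon$ is small. The count $\varepsilon^{-2}$ becomes necessary only when $K$ reaches about $\varepsilon^{-2}$.
- **Real-Valued Outcomes.** We find the exponent for regression in every fixed dimension. In dimensions one and two, the complexity is $\tilde\Theta(1/\varepsilon)$.
- **Aggregation by Halving.** We replace the accurate estimate of a mean by a noisy, nearly unbiased estimate that always corresponds to feasible decisions.
- **Learning with Few Queries.** The resulting predictors can be learned online and offline at near-optimal rates.

**Organization.** Section 1.1 states the results and Section 1.2 discusses related work. Section 2 fixes the model. Section 3 presents the algorithm and Section 4 analyzes it. Section 5 proves the lower bounds and Section 6 the learning guarantees.

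### 1.1 Overview of Contributions

**Basic Preliminaries.** Losses take values in $[0,1]$, and actions come from an arbitrary set $\mathcal A$. A *$q$-query predictor* is a randomized procedure that accesses $x$ by evaluating at most $q$ hypotheses at $x$. Let $Q(K,\varepsilon)$ be the least $q$ such that a $q$-query $(\mathcal L,\mathcal H,\varepsilon)$-omnipredictor exists for every $\mathcal L$, every $\mathcal H$ and every distribution with $K$ outcomes. Put
$$q^*(K,\varepsilon)=\min\big\{\sqrt K\,\varepsilon^{-(1-2/K)},\ \varepsilon^{-2}\big\}.$$
Tildes hide a fixed power of $\log(K/\varepsilon)$.

#### 1.1.1 Tight Query Bounds

**Theorem 1.** For all $K\ge2$ and $0<\varepsilon\le1/4$,
$$Q(K,\varepsilon)=\tilde\Theta\big(q^*(K,\varepsilon)\big).$$
The upper bound is attained by a perfectly calibrated predictor that makes its queries in $O(\log(1/\varepsilon))$ parallel batches. The lower bound holds for convex Lipschitz losses of a one-dimensional action.

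Define $Q_d(\varepsilon)$ in the same way for outcomes in $[0,1]^d$ and losses that are $1$-Lipschitz in the outcome with respect to $\|\cdot\|_\infty$. No regularity in the action is assumed.

**Theorem 2.** For each fixed $d\ge1$, up to powers of $\log(1/\varepsilon)$,
$$Q_d(\varepsilon)=\tilde\Theta\big(\varepsilon^{-\max\{1,\,2d/(d+2)\}}\big).$$
The upper bound uses a single batch of queries.

| Outcomes | Evaluations per prediction, up to logarithms |
|---|---|
| $K=3$ | $\varepsilon^{-1/3}$ |
| $K\le\log(1/\varepsilon)$ | $\varepsilon^{-(1-2/K)}$ |
| $\log(1/\varepsilon)\le K\le\varepsilon^{-2}$ | $\sqrt K/\varepsilon$ |
| $K\ge\varepsilon^{-2}$ | $\varepsilon^{-2}$ |
| $[0,1]$ or $[0,1]^2$ | $1/\varepsilon$ |
| $[0,1]^d$, $d\ge3$ | $\varepsilon^{-2d/(d+2)}$ |

#### 1.1.2 Aggregation by Halving

By the minimax theorem, it suffices to compete with a weighted average of pairs $(\ell_i,h_i)$. On input $x$, pair $i$ has a loss vector $a_i=\ell_i(h_i(x),\cdot)$, which costs one query to read. This vector lies in a known convex set $S_i$, the loss vectors of mixed actions. Every point of the Minkowski sum $S=\sum_iw_iS_i$ can be matched by a randomized forecast. So we need a random point of $S$ whose *expectation* is at most $a=\sum_iw_ia_i$, up to $\varepsilon$. Its variance is irrelevant.

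A sample mean is unbiased, but it can leave $S$, and moving it back creates bias. We instead keep a known point $b\in S$ and estimate the midpoint $(a+b)/2$. The set $S$ contains the sum of segments $\sum_iw_i[a_i,b_i]$, which is centered at that midpoint. Hence $S$ has room in the directions in which the estimate fluctuates. Each round halves the expected gap to $a$, except for the small *overshoot* by which the estimate still leaves $S$.

We bound the overshoot in two ways. For few outcomes, we use importance sampling and a packing bound for points in convex position. For many outcomes, we sample from $w$ and absorb most of the fluctuation into the segments.

#### 1.1.3 Learning with Few Queries

The algorithm's guarantee holds for every individual $(x,y)$. It can therefore serve as the halfspace oracle in an approachability algorithm such as that of [OKK25].

**Theorem 3.** Let $\mathcal L$ be finite. Suppose that for each $\ell\in\mathcal L$ we are given $h_\ell\in\mathcal H$ whose expected loss is within $\varepsilon$ of the best in $\mathcal H$. From $O(\varepsilon^{-2}\log(2|\mathcal L|/\delta))$ fresh samples, one can learn, with probability $1-\delta$, an $\tilde O(q^*(K,\varepsilon))$-query $(\mathcal L,\mathcal H,3\varepsilon)$-omnipredictor.

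If $\mathcal A$ is finite, training and prediction use polynomially many hypothesis evaluations, arithmetic operations and polynomial-size linear programs, measured in $|\mathcal L|$, $|\mathcal A|$, $K$, $1/\varepsilon$ and $\log(1/\delta)$.

Next, let $\mathcal A$ be the probability simplex, and let $\mathcal L_{\rm Lip}$ consist of all losses that are $1$-Lipschitz in the action.

**Theorem 4.** Fix $K\ge3$ and let $\mathcal H$ be finite. There is a learner that uses
$$\tilde O_K\big(\varepsilon^{-\max\{K-1,\,(K+2)/2\}}+\varepsilon^{-2}\log|\mathcal H|\big)$$
samples and, with probability at least $2/3$, returns an $\tilde O_K(\varepsilon^{-(1-2/K)})$-query $(\mathcal L_{\rm Lip},\mathcal H,\varepsilon)$-omnipredictor.

The sample exponent is optimal by [ROK26]. The query exponent is optimal by Proposition 5.1.

### 1.2 Discussion of Results and Related Works

**The Complexity of Omnipredictors.** Gibbs and Tibshirani [GT25] avoid multiaccuracy for binary proper losses by ensembling single-loss minimizers. Theorem 3 follows their outline, with a new aggregation step. Casacuberta et al. [CGK+26] study separations between omniprediction and multigroup fairness.

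Bateni et al. [BHH+26] show that $K-1$ linear scores suffice for matching losses with strongly convex entropies and a convex class of linear hypotheses. In a convex class, an average of hypotheses is again a hypothesis. Our results concern arbitrary classes and losses.

**Beyond Binary Outcomes.** Hu, Tian and Yang [HTY26] and Rivkin, Okoroafor and Kim [ROK26] extend the approach of [OKK25] to $K$ classes. Gopalan et al. [GOR+24] treat regression through the approximate rank of the loss class, a quantity that also appears in Lemma 4.4. All three works enforce multiaccuracy.

**Sources of the Techniques.** Estimating differences from a stored reference point is the variance reduction of Johnson and Zhang [JZ13]. Sampling by sensitivity is due to Langberg and Schulman [LS10]. Lemma 4.2 is the classical argument of Dudley [Dud74] and of Bronshteyn and Ivanov [BI75]. The graph argument in Lemma 4.3 is familiar from learning with feedback graphs [ACDK15]. The deletion step in Lemma 4.4 adapts the outlier removal of Dunagan and Vempala [DV04].

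**Open Questions.** We count evaluations at prediction time. Training may evaluate more hypotheses, and the predictor may store more. We have not optimized logarithmic factors, and the learner in Theorem 4 is not computationally efficient.

Our predictors are randomized, as are those of [OKK25]. Noarov and Roth [NR26] removed the randomness from the latter at nearly the same sample cost. *Do deterministic decision trees attain our bounds? How many hypotheses must a multi-class omnipredictor store?*

## 2 Model and Preliminaries

**Losses and Forecasts.** Let $\mathcal D$ be a distribution on $\mathcal X\times[K]$. We take $\mathcal X$ to be finite, and no bound depends on its size. Hypotheses map $\mathcal X$ to $\mathcal A$. Forecasts lie in the simplex $\Delta_K$, whose vertices are $e_1,\dots,e_K$. Vector inequalities are coordinatewise.

For a loss $\ell$, write $\ell(a)=(\ell(a,y))_{y\in[K]}\in[0,1]^K$. We assume that best responses exist and fix an arbitrary measurable choice
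$$k_\ell(p)\in\arg\min_{a\in\mathcal A}\langle\ell(a),p\rangle .$$

**Definition 2.1 (Query Predictors).** A *$q$-query tree* is a decision tree of depth at most $q$. Each internal node names some $h\in\mathcal H$ and branches on $h(x)$. Each leaf holds a forecast. A *$q$-query predictor* is a distribution over such trees.

The *Bayes labeling* of a tree places at each leaf the conditional distribution of $y$ given that leaf. It is perfectly calibrated. For every loss, it minimizes the expected loss among all labelings of the tree.

**Standard Tools.** With $N$ experts and gains in $[-1,1]$, Hedge has regret $O(\sqrt{T\log N})$ over $T$ rounds. We use the Hoeffding and Azuma inequalities, and the following bounds for an average $\bar Z$ of $n$ i.i.d. copies of $Z$.

- *Chernoff.* If $Z\in[0,B]$ and $\mathbf EZ\le\mu$, then $\Pr[\bar Z>2\mu]\le e^{-n\mu/(3B)}$.
- *Bernstein.* If $|Z|\le B$ and $\mathbf EZ^2\le v$, then
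$$\Pr[|\bar Z-\mathbf EZ|>t]\le2\exp\Big(-\frac{nt^2}{2v+4Bt/3}\Big).$$

If each coordinate of $Z\in\mathbb R^K$ satisfies the assumptions of Bernstein's inequality, a union bound gives
$$\mathbf E\|\bar Z-\mathbf EZ\|_\infty=O\Big(\sqrt{\frac{v\log K}{n}}+\frac{B\log K}{n}\Big).\tag{1}$$

## 3 Aggregation by Halving

Fix finitely many pairs $(\ell_i,h_i)$, with positive weights $w_i$ that sum to one. This section and the next prove the following statement.

**Theorem 3.1 (Pointwise Aggregation).** There is an $\tilde O(q^*(K,\varepsilon))$-query predictor such that, for every $x$ and $y$,
$$\mathbf E_p\sum_iw_i\,\ell_i(k_{\ell_i}(p(x)),y)\le\sum_iw_i\,\ell_i(h_i(x),y)+\varepsilon .\tag{2}$$
It depends only on the weights, the losses and the answers to its queries.

Fix $x$. Let $S_i$ be the closed convex hull of the loss vectors of $\ell_i$. Put $a_i=\ell_i(h_i(x))\in S_i$ and $a=\sum_iw_ia_i$.

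Let $0<\eta\le1/e$ be an accuracy parameter. We allow any *response maps* $g_i:\Delta_K\to[0,1]^K$ that satisfy
$$\langle g_i(p),p\rangle\le\min_{s\in S_i}\langle s,p\rangle+\eta\qquad\text{for all }p.\tag{3}$$
Except in the proof of Theorem 4, we take $g_i(p)=\ell_i(k_{\ell_i}(p))$. Write $g=\sum_iw_ig_i$.

**Overview of Algorithm 1.** The algorithm keeps a reference vector $b_i\in S_i$ for every pair, including pairs that it never queries. Each round estimates the midpoint of $a$ and $b=\sum_iw_ib_i$, and refits all the reference vectors to that estimate. The last step turns $b$ into a forecast without further queries. Section 4 specifies $\pi$ and $n$.

> **Algorithm 1: Aggregation by Halving**
>
> 1. Choose any $b_i\in S_i$ for each $i$.
> 2. Repeat $R=\lceil\log_2(1/\eta)\rceil$ times:
>    - Draw $i_1,\dots,i_n$ independently from a full-support distribution $\pi$, and query these hypotheses.
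>    - With $u_i=b_i-a_i$, compute $\displaystyle\hat u=\frac1n\sum_{s=1}^n\frac{w_{i_s}}{\pi_{i_s}}u_{i_s}$.
>    - Find $b_i'\in S_i$ and the least $\xi\ge0$ such that $\sum_iw_ib_i'\le b-\hat u/2+\xi\mathbf 1$. Replace each $b_i$ by $b_i'$.
> 3. Run Hedge over the $K$ outcomes for $O(\eta^{-2}\log K)$ steps. When it plays $p\in\Delta_K$, give it the gain vector $g(p)-b$. Output a uniformly random iterate.

We call $\xi$ the *overshoot* of the round.

**Lemma 3.2.** Suppose that $\mathbf E\xi\le4\eta$ in every round, conditionally on earlier rounds. Then the output satisfies $\mathbf E\,g(p)\le a+11\eta\mathbf 1$.

*Proof.* Conditionally on earlier rounds, $\mathbf E\hat u=b-a$. So the new point $b'=\sum_iw_ib_i'$ satisfies
$$\mathbf E[b'-a]\le\tfrac12(b-a)+4\eta\mathbf 1 .$$
Initially $b-a\le\mathbf 1$. After $R$ rounds, $\mathbf E[b-a]\le(2^{-R}+8\eta)\mathbf 1\le9\eta\mathbf 1$.

In step 3, each $b_i$ lies in $S_i$, so (3) gives $\langle g(p)-b,p\rangle\le\eta$ for every $p$. Hedge thus has average gain at most $\eta$ and average regret at most $\eta$. Hence every coordinate of $g(p)-b$ averages at most $2\eta$ over the iterates. ∎

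## 4 Bounding the Overshoot

Throughout Sections 4.1 and 4.2, we fix one round and condition on the earlier ones.

### 4.1 Few Outcomes

For $z\in\Delta_K$, define
$$\phi_i(z)=\max_{s\in S_i}\langle b_i-s,z\rangle,\qquad\Phi=\sum_iw_i\phi_i .$$
The algorithm knows these functions. Each $\phi_i$ takes values in $[0,1]$ and is a maximum of linear functions with coefficients in $[-1,1]$. In particular, it is $1$-Lipschitz in $\|\cdot\|_1$. The minimax theorem gives
$$\xi=\max\Big\{0,\ \max_{z\in\Delta_K}\big(\tfrac12\langle\hat u,z\rangle-\Phi(z)\big)\Big\}.\tag{4}$$

**Proposition 4.1.** There is a choice of $\pi$, depending only on $\eta$, $w$ and the $\phi_i$, for which
$$n=O\big(K^2\eta^{-(1-2/K)}\log^3(1/\eta)\big)$$
samples give $\mathbf E\xi\le4\eta$.

The proof uses two lemmas.

**Lemma 4.2 (Packing).** Let $0<\gamma\le1$. Suppose that $z_1,\dots,z_m\in\Delta_K$ and $c_1,\dots,c_m\in[-1,1]^K$ satisfy
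$$\langle c_j,z_j-z_i\rangle\ge8\sqrt K\gamma^2\qquad\text{for all }i\ne j.$$
Then $m\le2K\gamma^{-(K-2)}$.

*Proof.* Assume $m\ge2$. Translate the simplex so that its center is the origin. It then lies in the unit ball of the $(K-1)$-dimensional subspace $\mathbf 1^\perp$. Project $c_j$ to this subspace and normalize it to a unit vector $\nu_j$. Then $\langle\nu_j,z_j-z_i\rangle\ge8\gamma^2$.

Choose $t_j\ge1$ so that $o_j=z_j+t_j\nu_j$ has Euclidean norm $2$. For $i\ne j$,
$$\langle o_j-o_i,z_j-z_i\rangle\ge\|z_j-z_i\|_2^2+16\gamma^2\ge8\gamma\|z_j-z_i\|_2 .$$
So the unit vectors $o_j/2$ are $4\gamma$-separated, which also forces $2\gamma\le1$. The open balls of radius $2\gamma$ around them are disjoint and lie in the shell with radii $1\pm2\gamma$. Comparing volumes,
$$m\le\frac{(1+2\gamma)^{K-1}-(1-2\gamma)^{K-1}}{(2\gamma)^{K-1}}\le\frac{4\gamma(K-1)2^{K-2}}{(2\gamma)^{K-1}}\le2K\gamma^{-(K-2)}.\qquad∎$$

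Set
$$\gamma=\eta^{1/K},\qquad M=2K\gamma^{-(K-2)}=2K\eta^{-(1-2/K)},\qquad\kappa=16\sqrt K\gamma^2 .$$
The *sensitivity* of pair $i$ is
$$\sigma_i=\max_{z\in\Delta_K}\frac{(\phi_i(z)-\kappa)_+}{\Phi(z)+\eta}\in[0,1/\eta].$$

**Lemma 4.3 (Total Sensitivity).** $\sum_iw_i\sigma_i\le\Gamma$, where $\Gamma=1+8MR\ln(1/\eta)$.

*Proof.* For each $i$ with $\sigma_i>0$, let $z_i$ attain the maximum. Group these indices by the interval $(t,2t]$ that contains $\phi_i(z_i)$, where $t\in\{\kappa,2\kappa,4\kappa,\dots\}$. Since $\kappa\ge\eta$, there are at most $R$ groups.

Fix a group and some $\lambda>0$. Let $B$ be the set of its indices with $\sigma_i\ge\lambda$. We claim that $w(B)\le8M/\lambda$.

Draw an arc $i\to j$ in $B$ when $\phi_j(z_i)>t/2$. Every vertex has a loop. If $N(i)$ is the set of out-neighbors of $i$, then $\Phi(z_i)\ge(t/2)\,w(N(i))$. Therefore
$$\lambda\le\sigma_i\le\frac{2t}{\Phi(z_i)}\le\frac{4}{w(N(i))},$$
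so every out-neighborhood has weight at most $4/\lambda$.

In any induced subgraph, the $w$-average weight of an in-neighborhood equals that of an out-neighborhood. So every nonempty induced subgraph has a vertex whose in- and out-neighbors together weigh at most $8/\lambda$. Select such a vertex, delete it and its neighbors, and repeat. This gives at least $\lambda w(B)/8$ vertices with no arc between any two of them.

For each selected $j$, choose $c_j\in[-1,1]^K$ such that $\langle c_j,\cdot\rangle\le\phi_j$, with equality at $z_j$. For distinct selected $i$ and $j$,
$$\langle c_j,z_j-z_i\rangle\ge t-t/2\ge\kappa/2 .$$
By Lemma 4.2, at most $M$ vertices were selected. This proves the claim.

Summing over groups gives $w\{i:\sigma_i\ge\lambda\}\le8MR/\lambda$. Integrate over $\lambda\in[0,1/\eta]$, using the bound $1$ for $\lambda\le1$. ∎

*Proof of Proposition 4.1.* Take $\pi_i\propto w_i(\sigma_i+\Gamma)$. By Lemma 4.3,
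$$\frac{w_i}{\pi_i}\le\frac{2\Gamma}{\sigma_i+\Gamma}\le2 .$$
Also $\kappa\le8M\eta\le\Gamma\eta$. So for all $i$ and $z$,
$$\frac{w_i}{\pi_i}\phi_i(z)\le\frac{2\Gamma}{\sigma_i+\Gamma}\big(\sigma_i(\Phi(z)+\eta)+\Gamma\eta\big)\le2\Gamma\,(\Phi(z)+\eta).$$

Let $\hat\Phi=\frac1n\sum_s(w_{i_s}/\pi_{i_s})\phi_{i_s}$, which has mean $\Phi$. For each fixed $z$, the Chernoff bound gives
$$\Pr\big[\hat\Phi(z)>2(\Phi(z)+\eta)\big]\le e^{-n/(6\Gamma)} .$$
The simplex has an $\eta$-net in $\|\cdot\|_1$ of size at most $(3/\eta)^K$. Take $n=\lceil6\Gamma(K+1)\ln(3/\eta)\rceil$. With probability at least $1-\eta$, the function $\hat\Phi/2-\Phi$ is at most $\eta$ on the net. It is $2$-Lipschitz, so it is then at most $3\eta$ everywhere.

Since $a_i\in S_i$, we have $\langle u_i,z\rangle\le\phi_i(z)$, and hence $\langle\hat u,z\rangle\le\hat\Phi(z)\le2$. By (4), $\xi\le3\eta$ on the good event, and $\xi\le1$ always. ∎

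**Implementation.** Suppose that $\mathcal A$ is finite. The refit in Algorithm 1 is then a linear program. The function $\Phi$ is polyhedral and convex, so $\sigma_i$ is found by one linear-fractional program for each action in the numerator. Each of these is equivalent to a linear program.

### 4.2 Many Outcomes

Now take $\pi=w$ in every round. The queried indices then do not depend on any answers, so they form a single batch.

Let $\bar u=\sum_iw_iu_i$. For any coefficients $\theta_j\in[-1,1]$, the point $b_j-\frac12(1+\theta_j)u_j$ lies on the segment $[a_j,b_j]\subseteq S_j$. Using these points in the refit shows that
$$\xi\le\frac12\Big\|\hat u-\bar u-\sum_jw_j\theta_ju_j\Big\|_\infty .\tag{5}$$
Taking $\theta=0$ and applying (1) gives
$$\mathbf E\xi=O\big(\sqrt{(\log K)/n}\big).\tag{6}$$

A better choice of $\theta$ cancels most of the sampling error. Call $\omega_0=1$ and $\omega_1,\omega_2,\ldots\in[0,1]$ *width bounds* if, for each $m$, there is a subspace $V_m\subseteq\mathbb R^K$ of dimension at most $m$ such that every loss vector of every $\ell_i$ is within $\omega_m$ of $V_m$ in $\|\cdot\|_\infty$.

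**Lemma 4.4.** Let $W=\max_{0\le m\le n}\sqrt{m+1}\,\omega_m$ and $\Lambda=\ln(1+9Kn)$. With $\pi=w$,
$$\mathbf E\xi=O(W\Lambda^2/n).$$

*Proof.* By convexity, every $u_i$ is within $2\omega_m$ of $V_m$. Set $\tau=n/(8\Lambda)$. The objects in Steps 1 and 2 are used only in the analysis, and they do not depend on this round's sample.

*Step 1: Layers.* Let $B_0$ contain all indices. Given $B_l$ with $w(B_l)\le2^{-l}$, put
$$m_l=\lfloor2^{-l}\tau/(2\Lambda)\rfloor .$$
For $i\in B_l$, write $u_i=v_i+f_i$ with $v_i\in V_{m_l}$ and $\|f_i\|_\infty\le2\omega_{m_l}$. For $I\subseteq B_l$, let
$$\Sigma_I=\tfrac1n\mathrm{Id}+\sum_{i\in I}w_iv_iv_i^\top .$$
The $v_i$ span at most $m_l$ dimensions, and $\|v_i\|_2^2\le9K$. Hence $0\le\ln\det(n\Sigma_I)\le m_l\Lambda$.

Start with $I=B_l$. While some $i\in I$ has $v_i^\top\Sigma_I^{-1}v_i>\tau$, delete it from $I$. Each deletion multiplies the determinant by
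$$1-w_iv_i^\top\Sigma_I^{-1}v_i\le e^{-w_i\tau}.$$
The set $B_{l+1}$ of deleted indices therefore has weight at most $m_l\Lambda/\tau\le2^{-l-1}$. Call the surviving set $I_l$.

Nothing is deleted once $m_l=0$. So $O(\Lambda)$ layers $I_l$ partition the indices. From now on, $v_i$ and $f_i$ refer to the layer that contains $i$.

*Step 2: Residuals.* For $i,j\in I_l$, let $\Theta_{ij}=v_i^\top\Sigma^{-1}v_j$, where $\Sigma=\Sigma_{I_l}$. For indices in different layers, let $\Theta_{ij}=0$. The stopping rule gives
$$|\Theta_{ij}|\le\tau,\qquad\sum_jw_j\Theta_{ij}^2\le v_i^\top\Sigma^{-1}v_i\le\tau .\tag{7}$$
The operator $(\Theta f)_i=\sum_jw_j\Theta_{ij}f_j$ is self-adjoint on $L_2(I_l,w)$. Its nonzero eigenvalues are those of $\mathrm{Id}-\frac1n\Sigma^{-1}$, so they lie in $[0,1]$. Define
$$r_i=u_i-\sum_jw_j\Theta_{ij}u_j=\tfrac1n\Sigma^{-1}v_i+(f-\Theta f)_i .$$

Fix a coordinate $y$. For the first term, $\Sigma\succeq\frac1n\mathrm{Id}$ gives
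$$\big\|\tfrac1n\Sigma^{-1}v_i\big\|_2^2\le\frac\tau n\le1,\qquad\sum_{i\in I_l}w_i\big(\tfrac1n\Sigma^{-1}v_i\big)_y^2\le\frac{e_y^\top\Sigma^{-1}e_y}{n^2}\le\frac1n .$$
For the second term, the inequality $2^{-l}\le2\Lambda(m_l+1)/\tau$ gives
$$\sum_{i\in I_l}w_if_i(y)^2\le4\omega_{m_l}^22^{-l}\le\frac{8\Lambda W^2}{\tau}.$$
Since $\mathrm{Id}-\Theta$ is a contraction, $f-\Theta f$ obeys the same bound. By Cauchy–Schwarz and (7), we also have $|(\Theta f)_i(y)|\le W\sqrt{8\Lambda}$. Summing over layers, and using $W\ge1$,
$$\|r_i\|_\infty=O(W\sqrt\Lambda),\qquad\sum_iw_ir_i(y)^2=O(W^2\Lambda^3/n).\tag{8}$$

*Step 3: Sampling.* Put
$$\theta_j=\frac1n\sum_s\Theta_{i_sj}-\sum_iw_i\Theta_{ij}.$$
Then
$$\hat u-\bar u-\sum_jw_j\theta_ju_j=\frac1n\sum_sr_{i_s}-\sum_iw_ir_i .$$
By (1) and (8), the right side has expected sup norm $O(W\Lambda^2/n)$.

It remains to clip each $\theta_j$ to $[-1,1]$. By (7) and Bernstein's inequality,
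$$\Pr[|\theta_j|>1]\le2e^{-n/(4\tau)}\le2/n^2 .$$
Also $|\theta_j|\le2\tau\le n$ always. So clipping changes $\sum_jw_j\theta_ju_j$ by at most $2/n$ in expected sup norm. Now apply (5). ∎

### 4.3 Completing the Upper Bounds

*Proof of Theorem 3.1.* Take $\eta=\varepsilon/11$ in Lemma 3.2. Algorithm 1 makes $Rn$ queries, and we have three ways to ensure $\mathbf E\xi\le4\eta$.

- By (6), $n=\tilde O(\varepsilon^{-2})$ always suffices.
- If $K\le\ln(1/\varepsilon)$, Proposition 4.1 gives $n=\tilde O(\varepsilon^{-(1-2/K)})$.
- If $K>\ln(1/\varepsilon)$, take $\omega_m=1$ for $m<K$ and $\omega_m=0$ otherwise. Then $W\le\sqrt K$, and Lemma 4.4 gives $n=\tilde O(\sqrt K/\varepsilon)$. This is $\tilde O(\sqrt K\varepsilon^{-(1-2/K)})$ because $\varepsilon^{2/K}\ge e^{-2}$. ∎

*Proof of the upper bound in Theorem 1.* Consider all Bayes-labeled trees within the query and batch budgets of Algorithm 1. They define finitely many predictors on the support of $\mathcal D$, since each is determined by a partition of $\mathcal X$.

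Let $w$ be any finitely supported distribution on $\mathcal L\times\mathcal H$. Average (2) over $\mathcal D$, fix the best setting of the random coins, and pass to the Bayes labeling. This gives one of our predictors whose $w$-average excess loss is at most $\varepsilon$.

One player has finitely many strategies and the payoffs are bounded, so the minimax theorem applies. Some mixture of these predictors has excess loss at most $\varepsilon$ for every $(\ell,h)$. A mixture of calibrated predictors is calibrated. ∎

*Proof of the upper bound in Theorem 2.* Round outcomes to a grid of $K=\lceil1/\varepsilon\rceil^d$ points. This changes every loss by at most $\varepsilon$.

For $m\ge1$, divide the cube into $\lfloor m^{1/d}\rfloor^d$ equal subcubes. Let $V_m$ consist of the functions that are constant on each subcube. This gives width bounds $\omega_m=m^{-1/d}$, so $W=O(\max\{1,n^{1/2-1/d}\})$. By Lemma 4.4,
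$$\mathbf E\xi=\tilde O\big(\max\{n^{-1},\,n^{-1/2-1/d}\}\big).$$
Thus $n=\tilde O(\varepsilon^{-\max\{1,2d/(d+2)\}})$ suffices in Lemma 3.2. Apply the same minimax argument and rescale $\varepsilon$. ∎

## 5 Lower Bounds

We describe each loss by a utility $U\in[-2,2]$, with $\ell=(2-U)/4$. Each instance lists pairs consisting of a utility and a hypothesis. The *shortfall* of a tree is the hypothesis's expected utility minus the tree's, averaged over the list. If every $q$-query tree has shortfall greater than $4\varepsilon$, then so does every mixture, and $Q(K,\varepsilon)>q$.

Note also that $Q(K,\varepsilon)\ge1$ for $\varepsilon<1/2$. To see this, let one hypothesis reveal a uniform binary outcome, and use the absolute loss.

### 5.1 Few Outcomes

**Proposition 5.1.** For $\varepsilon<1/2$,
$$Q(K,\varepsilon)\ge\tfrac14(32K\varepsilon)^{-(1-2/K)}.$$

*Proof.* Let $M_0=(32K\varepsilon)^{-(1-2/K)}$. The claim is immediate if $M_0\le4$. Otherwise $K\ge3$. Put $M=\lceil M_0\rceil-1\ge4$ and $\gamma=M^{-1/(K-2)}$.

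By a volume bound, the unit ball of $\mathbb R^{K-2}$ contains $M$ points that are $\gamma$-separated. Lifting them to a hemisphere gives $\gamma$-separated unit vectors $\nu_1,\dots,\nu_M\in\mathbf 1^\perp\subset\mathbb R^K$.

Let $x$ be uniform on $[M]$, and draw $y$ from the distribution $(\mathbf 1+\nu_x)/K$. For actions $a\in[0,1]$, define
$$h_j(x)=\mathbb I[x=j],\qquad U_j(a,y)=a\Big(\nu_j(y)-\frac{1-\gamma^2/4}{K}\Big).$$
Let $\lambda=\gamma^2/(4K)$. Under $U_j$, action $1$ has expected utility $\lambda$ at $x=j$. At every other $x$, it has expected utility at most $-\lambda$, since $\langle\nu_j,\nu_x\rangle\le1-\gamma^2/2$. So $h_j$ is optimal and earns $\lambda/M$.

Consider a tree of depth at most $M/2$. Let $B$ be the set of indices queried on its all-zero path. The inputs outside $B$ all reach the same leaf, and there are at least $M/2\ge2$ of them. For $j\notin B$, no action has positive expected utility under $U_j$ at any leaf. The shortfall is therefore at least
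$$\frac{\lambda}{2M}=\frac{M^{-K/(K-2)}}{8K}>4\varepsilon .$$
Hence $Q(K,\varepsilon)>M/2\ge M_0/4$. ∎

These losses are affine in the action. Taking $a$ to be the first coordinate of a point of $\Delta_K$ places them in $\mathcal L_{\rm Lip}$.

### 5.2 Many Outcomes

**Proposition 5.2.** Let $\varepsilon\le1/4$, $r=\ln(K/\varepsilon)$ and $\beta=\max\{8\sqrt{r/K},\,16\varepsilon\}$. If $r\beta\le1/4$, then
$$Q(K,\varepsilon)>\frac1{256\,\varepsilon\beta r}.$$

*Proof.* Let $\rho=16\varepsilon/\beta\le1$, and let $y$ be uniform on $[K]$. The input has a coordinate $x_s\in\{-1,0,1\}$ for each $s\in\{\pm1\}^K$. Given $y$, these coordinates are independent, with
$$\Pr[x_s=\pm1\mid y]=\rho\,(1\pm\beta s_y)/2 .$$
For actions $a\in[-1,1]$, define
$$h_s(x)=x_s,\qquad U_s(a,y)=as_y-\beta|a|/2 .$$
Then $h_s$ earns $\rho\beta/2=8\varepsilon$.

Fix a tree of depth $q\le1/(256\varepsilon\beta r)$. We may assume that it never repeats a query. Let $P$ denote the current posterior distribution of $y$.

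A query to $h_s$ leaves $P$ unchanged with probability $1-\rho$. An answer $\sigma\in\{\pm1\}$ multiplies $P(y)$ by $1+\zeta$, where
$$\zeta=\frac{\sigma\beta(s_y-\langle s,P\rangle)}{1+\sigma\beta\langle s,P\rangle},\qquad|\zeta|\le4\beta .$$
Set $\zeta=0$ for a zero answer. Posteriors form a martingale, so $\zeta$ has conditional mean zero. Since $|r\zeta|\le1$, we have $(1+\zeta)^r\le e^{r\zeta}\le1+r\zeta+r^2\zeta^2$. So the final posterior satisfies, for each fixed outcome $y$,
$$\mathbf E\big[(KP(y))^r\big]\le(1+16\rho\beta^2r^2)^q\le e^r .$$

By Markov's inequality and a union bound, $\max_yP(y)\le e^2/K$ except with probability $Ke^{-r}=\varepsilon$. When this holds, $\|P\|_2^2\le e^2/K$. For a uniformly random $s$, Hoeffding's inequality then gives
$$\Pr_s\big[|\langle s,P\rangle|>\beta/2\big]\le2e^{-\beta^2K/(8e^2)}\le2e^{-r}\le\varepsilon .$$

At a leaf with posterior $P$, no action earns more than $(|\langle s,P\rangle|-\beta/2)_+\le1$ under $U_s$. The tree thus earns at most $2\varepsilon$ on average over $s$. Its shortfall is at least $6\varepsilon$. ∎

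### 5.3 Completing the Lower Bounds

*Proof of the lower bound in Theorem 1.* Define $r$ and $\beta$ as in Proposition 5.2. If $r\beta\le1/4$, that proposition gives $\tilde\Omega(\min\{\sqrt K/\varepsilon,\varepsilon^{-2}\})$, which is $\tilde\Omega(q^*)$.

Otherwise $K<1024r^3$ or $1/\varepsilon<64r$. In the first case, powers of $K$ are hidden by the tilde, and Proposition 5.1 suffices. In the second case, $q^*=O(r^2)$, and $Q\ge1$ suffices. ∎

*Proof of the lower bound in Theorem 2.* Place $K$ outcomes at $K^{-1/d}$-separated points of $[0,1]^d$. Any loss on these outcomes becomes $1$-Lipschitz after multiplication by $K^{-1/d}$. It then extends to a $[0,1]$-valued $1$-Lipschitz loss on the cube. Bayes labelings are supported on the $K$ points, so
$$Q_d(\varepsilon)\ge Q(K,\varepsilon K^{1/d}).$$
Apply Theorem 1 for small $\varepsilon$. The choice $K=\lceil\ln(1/\varepsilon)\rceil$ gives $\tilde\Omega(1/\varepsilon)$. The choice $K=\lceil\varepsilon^{-2d/(d+2)}\rceil$ makes $\varepsilon K^{1/d}=\Theta(K^{-1/2})$ and gives $\tilde\Omega(K)$. ∎

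**Remark 5.3 (Multiaccuracy).** The standard biased-coin argument shows that multiaccuracy needs $\Omega(\varepsilon^{-2})$ queries. Let $y$ be uniform on $\{\pm1\}$. Let $h_1,\dots,h_N$ be conditionally independent signs with $\mathbf E[h_j\mid y]=4\varepsilon y$, where $N\ge\varepsilon^{-2}$ and $\varepsilon\le1/8$. Any predicted mean $\mu\in[-1,1]$ satisfies
$$\frac1N\sum_j\mathbf E[h_j\cdot(y-\mu)]\ge4\varepsilon\,(1-\mathbf E[y\mu])-\varepsilon .$$
So multiaccuracy error $\varepsilon$ requires $\mathbf E[y\mu]\ge1/2$. With $q$ queries, Pinsker's inequality gives $\mathbf E[y\mu]=O(\varepsilon\sqrt q)$.

**Remark 5.4 (Direct Access to the Input).** The lower bounds extend to programs of bounded size that may also read $x$, while querying hypotheses only at $x$. Fix a finite family $\mathcal P$ of such programs. Take a uniform domain of $C\varepsilon^{-2}\log(2|\mathcal P|)$ points, for a large constant $C$. Give each point the hypothesis values and outcome distribution of an independent input from the hard instance.

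At each fixed point, a program acts as a query tree. By Hoeffding's inequality and a union bound, some assignment leaves every program in $\mathcal P$ with shortfall greater than $2\varepsilon$. The same then holds for all mixtures.

## 6 Learning with Few Queries

Both learners choose weights online and answer them with Algorithm 1. The offline predictor picks a training round uniformly at random and runs Algorithm 1 with that round's weights. This conversion adds no queries.

### 6.1 Finite Loss Classes

In the online setting, each $\ell\in\mathcal L$ has its own learner, which proposes $h_{\ell,t}$ in round $t$. The adversary chooses $(x_t,y_t)$ without seeing the forecaster's coins for that round.

**Proposition 6.1 (Online Omniprediction).** There is a forecaster that evaluates $\tilde O(q^*(K,\varepsilon))$ hypotheses before each forecast and guarantees the following. With probability $1-\delta$, for all $\ell\in\mathcal L$,
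$$\sum_{t=1}^T\ell(k_\ell(p_t),y_t)\le\sum_{t=1}^T\ell(h_{\ell,t}(x_t),y_t)+\varepsilon T+O\big(\sqrt{T\log(2|\mathcal L|/\delta)}\big).$$
Its update after each round evaluates the remaining hypotheses.

*Proof.* Run Hedge over $\mathcal L$ with gains
$$G_t(\ell)=\ell(k_\ell(p_t),y_t)-\ell(h_{\ell,t}(x_t),y_t).$$
Obtain $p_t$ from Theorem 3.1 with the current weights $w^t$. By (2), the conditional mean of $\langle w^t,G_t\rangle$ is at most $\varepsilon$. Azuma's inequality bounds $\sum_t\langle w^t,G_t\rangle$ by $\varepsilon T+O(\sqrt{T\log(2/\delta)})$. Adding the regret of Hedge completes the proof. ∎

In particular, the choice $\varepsilon=T^{-1/2}$ needs $\tilde O(\sqrt K\,T^{1/2-1/K})$ evaluations before each forecast.

*Proof of Theorem 3.* Run this forecaster on the samples, with $h_{\ell,t}=h_\ell$. The excess loss of the offline predictor over $h_\ell$ equals
$$\frac1T\sum_t\mathbf E[G_t(\ell)\mid\text{rounds before }t].$$
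By Azuma's inequality and a union bound, this is within $O(\sqrt{\log(2|\mathcal L|/\delta)/T})$ of $\frac1T\sum_tG_t(\ell)$ for every $\ell$, with probability $1-\delta/2$.

Apply Proposition 6.1 with failure probability $\delta/2$. For the stated $T$, the excess loss over each $h_\ell$ is at most $2\varepsilon$. The computational claim follows from the implementation in Section 4.1. ∎

### 6.2 Lipschitz Losses

We use two results from the literature. The first combines the minimax regret bound, the martingale symmetrization bound and the sequential entropy integral of Rakhlin, Sridharan and Tewari.

**Lemma 6.2 ([RST15a, RST15b]).** Let $\mathcal F$ be a finite class of $[-1,1]$-valued functions with sup-norm covering numbers $N(u)$. For $0<\alpha\le1$, put
$$E_T=\alpha+\frac1{\sqrt T}\int_\alpha^2\sqrt{\log(2N(u))}\,du .$$

1. Some online strategy chooses distributions $w^t$ on $\mathcal F$ so that, for every sequence $z_1,\dots,z_T$,
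$$\max_{f\in\mathcal F}\sum_tf(z_t)\le\sum_t\mathbf E_{f\sim w^t}f(z_t)+O(TE_T).$$
2. For every adapted random sequence,
$$\mathbf E\max_{f\in\mathcal F}\Big|\sum_t\big(f(z_t)-\mathbf E_{t-1}f(z_t)\big)\Big|=O(TE_T).$$

The second concerns smoothed forecasts. For a width $\alpha$ and $z$ uniform on $\Delta_K$, let
$$g_\ell(p)=\mathbf E_z\,\ell\big(k_\ell((1-\alpha)p+\alpha z)\big).$$

**Lemma 6.3 ([ROK26, Lemma 3.11]).** Fix $K\ge3$. For sufficiently small $\alpha$ and $\alpha\le u\le1/2$, the maps $p\mapsto g_\ell(p)-g_\ell(p)_1\mathbf 1$, as $\ell$ ranges over all losses, have a sup-norm $u$-cover of logarithmic size $O_K(u^{-1}(\alpha u)^{-(K-2)/2})$.

*Proof of Theorem 4.* Let $\underline\ell(p)=\min_a\langle\ell(a),p\rangle$. Smoothing moves a forecast by at most $2\alpha$ in $\|\cdot\|_1$, so
$$0\le\langle g_\ell(p),p\rangle-\underline\ell(p)\le2\alpha .\tag{9}$$
Thus the maps $g_\ell$ satisfy (3) with $\eta=2\alpha$.

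Consider the functions
$$f_{\ell,h}(x,y,p)=g_\ell(p)_y-\ell(h(x),y),\qquad\ell\in\mathcal L_{\rm Lip},\ h\in\mathcal H .$$
By (9), each is within $2\alpha$ of
$$\langle g_\ell(p),e_y-p\rangle+\underline\ell(p)-\ell(h(x),y).$$
Lemma 6.3 covers the first term, because $e_y-p$ is orthogonal to $\mathbf 1$. The functions $\underline\ell$ and $\ell(\cdot,y)$ are bounded and Lipschitz on the simplex, so they have $u$-covers of logarithmic size $O_K(u^{-(K-1)})$. For $u\ge\alpha$, this is no larger than the bound of Lemma 6.3. Hence, for a suitable constant $C_K$ and $C_K\alpha\le u\le2$,
$$\log(2N(u))=O_K\big(\alpha^{-(K-2)/2}u^{-K/2}+\log|\mathcal H|\big).$$

Let $\mathcal F$ be a finite $O_K(\alpha)$-cover consisting of functions $f_{\ell,h}$. The integral $\int_\alpha^2u^{-K/4}du$ is $O(1)$ for $K=3$, is $O(\log(1/\alpha))$ for $K=4$, and is $O(\alpha^{1-K/4})$ for $K\ge5$. So Lemma 6.2, with cutoff $O_K(\alpha)$, has $E_T=O_K(\alpha)$ for some
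$$T=\tilde O_K\big(\alpha^{-\max\{K-1,\,(K+2)/2\}}+\alpha^{-2}\log|\mathcal H|\big).$$

In round $t$, take $w^t$ from the first part of Lemma 6.2. Compute $p_t$ by Algorithm 1 with the response maps $g_\ell$, and set $z_t=(x_t,y_t,p_t)$. By Lemma 3.2 and Proposition 4.1, this takes $\tilde O_K(\alpha^{-(1-2/K)})$ queries, and $\mathbf E_{f\sim w^t}f(z_t)$ has conditional mean at most $22\alpha$.

Combine Azuma's inequality, both parts of Lemma 6.2, and Markov's inequality. With probability at least $2/3$,
$$\max_{f\in\mathcal F}\frac1T\sum_t\mathbf E_{t-1}f(z_t)\le O_K(\alpha).$$
Since $\mathcal F$ is a cover, the same bound holds for every $f_{\ell,h}$.

This average is exactly the excess loss of the predictor that picks $t$ uniformly, runs Algorithm 1 with $w^t$, and smooths its output. Taking $\alpha$ to be a small enough multiple of $\varepsilon$ proves the theorem. ∎
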